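# Frugal Tree Search: Branch-and-Bound in Linear Time and Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-first search expands as few nodes as possible, but it stores all of them. Depth-first search stores almost nothing, but it may expand arbitrarily many. Karp, Saks, and Wigderson formalized this tradeoff in 1986 as the problem of finding the $n$th smallest key of a heap by walking along its edges. The best published algorithm takes $O(n\log^3 n)$ expected time with $O(\log n)$ words of memory, and $\Omega(n\log n/\log s)$ moves are necessary with $s$ words. We close this gap by matching the lower bound for every $s$ between $\log n$ and $n$. Our main result is a randomized algorithm that finds a key of rank between $n$ and $3n$ in $O(n)$ expected time with $O(\log n)$ words. It follows that branch-and-bound can run in logarithmic space and in expected time linear in the number of nodes that best-first search expands. Randomness is essential: we prove that deterministic algorithms need $\Omega(n\log n)$ moves, even with unlimited memory.

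## 1 Introduction

Branch-and-bound is the standard method for solving integer programs and many other combinatorial problems. It organizes subproblems in a tree and labels each with a lower bound on the cost of its solutions. The order in which a solver explores this tree determines the resources it needs. Always expanding the node with the smallest bound minimizes the number of expansions, but the solver must then store a large frontier and jump between distant nodes. In this paper, we determine how much time must be sacrificed to avoid storing the frontier.

We use the model of Karp, Saks, and Wigderson [1986], now called *explorable heap selection*. An agent walks on a binary tree whose keys increase away from the root. It sees a key only by visiting its node, and it must find the $n$th smallest key.

Two lines of research provide guarantees for search with little memory. The first treats keys as numbers. Iterative deepening [Korf, 1985] repeats a depth-first search that prunes every node above a threshold, and Helmert et al. [2019] choose this threshold by numerical doubling and bisection. Their overhead depends on the gaps between keys, so it is not bounded by any function of $n$.

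The second line only compares keys. Karp et al. [1986] achieve time $n\cdot\exp(O(\sqrt{\log n}))$. Borst et al. [2025] improve this to $O(n\log^3 n)$ with $O(\log n)$ words, and they prove a lower bound of $\Omega(n\log n/\log\log n)$ for that amount of memory. The true complexity was left open.

We settle it here. The pruning threshold can be viewed as a parameter to be configured. Balcan, Sandholm, and Vitercik [2020] tune parameters whose good values may fill an arbitrarily small region and whose bad values may be arbitrarily expensive to try. They exploit the fact that an algorithm's capped cost is a piecewise-constant function of its parameters. They draw candidates from the pieces that the data reveal, and they let the cap grow geometrically only as far as the optimum requires. The cost of a depth-first search has the same structure as a function of its threshold.

The obstacle in our setting is that the pieces are hidden: finding the next breakpoint is the search problem itself. A cap that only grows is also too expensive, because the relevant keys may lie in a small part of the tree. We therefore let the cap shrink as well.

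At a high level, our algorithm works in a *window*, a contiguous piece of a depth-first traversal whose length is at most the current cap. On each round, it cuts the window into constantly many cells, obtains candidate thresholds from random cells recursively, and tests them with capped runs. If the round makes progress proportional to the cap, the window and the cap grow. Otherwise, the algorithm finds a threshold at which only one cell is expensive, and it restricts the window to that cell. It cuts the cells so that whatever it sets aside holds enough keys to pay for a later return.

**Theorem 1.1 (Informal).**

1. *A key of rank between $n$ and $3n$ can be found in $O(n)$ expected time with $O(\log n)$ words.*
2. *If $N$ nodes have a bound no larger than the optimal cost, branch-and-bound can be run in $O(N)$ expected time with $O(\log N)$ words.*
3. *For $\log n\le s\le n$, exact selection with $O(s)$ words takes $\Theta(n\log n/\log s)$ expected moves.*
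4. *Deterministic algorithms need $\Omega(n\log n)$ moves for the task in Part 1, whatever their memory.*

The lower bound in Part 3 is due to Borst et al. [2025]. Section 5 identifies the other ideas that we take from earlier work.

## 2 Problem definition

We follow the conventions of Borst et al. [2025]. The input is an infinite rooted binary tree. Each node $v$ has a real key, denoted $\mathrm{key}(v)$. The keys are distinct, and every child's key exceeds its parent's. The agent starts at the root, and a *move* takes it to a child or the parent of its current node.

A *word* holds a key or an integer of $O(\log n)$ bits. The agent's position does not count toward its memory. Moves, key comparisons, operations on integer words, and draws of random integers take unit time. The heap is fixed before the algorithm makes its random choices.

The *rank* of a threshold $\rho$ is the number of keys that are at most $\rho$, which may be infinite. *Exact selection* asks for the key of rank $n$. The natural greedy rule is slow, even with unlimited memory.

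**Example 2.1 (Borst et al. [2025]).** Suppose the small keys lie on two paths leaving the root, with the odd integers on one and the even integers on the other. Best-first search changes paths after every expansion, so it makes $\Theta(n^2)$ moves.

In this example, any key deep in either path would be an excellent threshold for depth-first search. This suggests the following relaxation.

**Definition 2.2 ($n$-balanced threshold).** A key is an *$n$-balanced threshold* if its rank is between $n$ and $3n$.

### 2.1 Example applications

**Branch-and-bound.** The key of a node is the lower bound on its subproblem. Some nodes are solutions, which the agent recognizes when it visits them, and the key of a solution is its cost. The *search problem* is to find the solution with the smallest key. We write $N$ for the rank of this key, which is not known in advance. Any correct algorithm must visit all $N$ nodes with a key this small.

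**Heuristic search.** In tree search with a consistent heuristic, the key of a node is its path cost plus its heuristic value. When these keys are distinct, $N$ is the number of nodes that A\* selects for expansion.

## 3 Data-dependent discretizations of the threshold space

A balanced threshold replaces the infinite heap with $O(n)$ keys, which the agent can scan in $O(n)$ time with $O(1)$ words. We first show that this suffices for both of our goals. The first reduction is the doubling argument of Karp et al. [1986]. The second is a standard use of sampling [Floyd and Rivest, 1975] in multipass selection [Munro and Paterson, 1980].

**Theorem 3.1.** *Suppose an $n$-balanced threshold can be found in $O(n)$ expected time with $O(\log n)$ words. Then:*

1. *The search problem can be solved in $O(N)$ expected time with $O(\log N)$ words.*
2. *For $\log n\le s\le n$, exact selection can be solved with $O(n\log n/\log s)$ expected moves and $O(s)$ words. If $s$ is polylogarithmic in $n$, the same bound holds for the expected time.*

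*Proof.* For Part 1, find an $n$-balanced threshold for $n=1,2,4,\dots$, and scan the nodes whose keys do not exceed it. Stop after the first scan that finds a solution, and return the best solution in that scan. This happens no later than the first $n\ge N$, so the expected times sum to $O(N)$.

For Part 2, let $k=\max\{16,s\}$. We maintain an interval of *candidates* that contains the target key. Initially, the candidates are all keys up to an $n$-balanced threshold. Each phase uses $O(1)$ scans to draw $k$ candidates uniformly with replacement and compute their ranks. If one of them is the target, we stop. Otherwise, we discard the samples and every candidate that a sample separates from the target.

Suppose there are $Z\ge1$ candidates other than the target. The $i$th candidate on either side of the target survives with probability at most $(1-i/(Z+1))^k$. The expected number of survivors other than the target is therefore at most $2(Z+1)/(k+1)\le Z/\sqrt k$. After $j$ phases, the probability that any remain is at most $3nk^{-j/2}$, so the expected number of phases is $O(\log n/\log s)$.

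Sorting the samples and locating the candidates among them by binary search adds $O(s\log n+n\log s)$ expected time in total. This term is dominated when $s$ is polylogarithmic. ∎

## 4 Our main result: Algorithm for finding balanced thresholds

We begin with the piecewise-constant structure that the algorithm uses. For a threshold $\rho$, the *$\rho$-tour* of a node $v$ with children $v_0$ and $v_1$ is the sequence of visits

$$
\mathrm{tour}_\rho(v)=\begin{cases}v&\text{if }\mathrm{key}(v)>\rho,\\ v,\ \mathrm{tour}_\rho(v_0),\ v,\ \mathrm{tour}_\rho(v_1),\ v&\text{otherwise.}\end{cases}
$$

A visit of the first kind is a *frontier visit*. We define *blocks* inductively:

1. The single visit to the root is a block at level $-\infty$.
2. A nonempty contiguous piece of a block at level $L$ is a block at level $L$.
3. If $B$ is a block at level $L$ and $\rho\ge L$, then replacing each frontier visit of $B$ by its $\rho$-tour gives a block at level $\rho$, provided the result is finite. We keep the name $B$ for it.

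Let $\ell(B,\rho)$ be the number of visits after this replacement, which may be infinite. Let $n_B(L,\rho]$ be the number of keys in $(L,\rho]$ that lie in the subtrees of the frontier visits of $B$. Each such key adds four visits, so

$$\ell(B,\rho)=\ell(B,L)+4\,n_B(L,\rho].$$

Thus $\ell(B,\cdot)$ is nondecreasing, and any capped version of it is piecewise constant. It is also additive over disjoint pieces of a block, and we extend it to unions of such pieces.

A block is stored in $O(1)$ words by recording the key and the visit number (1, 2, or 3) of its first and last visits. A frontier visit is given number 1 if it begins the block and number 3 if it ends the block, so this description remains valid at every higher level.

The agent can step forward or backward along a tour in $O(1)$ time. (It can tell whether a node is a left child by comparing keys.) Hence, from the start of $B$, it can compute $\min\{\ell(B,\rho),\tau\}$ and come back, in time proportional to this minimum and with $O(1)$ words. We call this a *capped run*.

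We need one more subroutine, which we construct in Appendix A. It divides a block that is long at level $U$ into two sides that are both long at level $U$.

**Lemma 4.1 (Split).** *Let $W$ be a block at level $L$, let $q\ge\ell(W,L)$ be an integer, and suppose $\ell(W,U)>8q$. In $O(q)$ time and with $O(1)$ words, the agent can find a level $L'\in[L,U]$ with $\ell(W,L')\le 8q$ and a cut of $W$, at level $L'$, into two blocks $W'$ and $W''$ with $\ell(W',U)\ge q$ and $\ell(W'',U)\ge q$.*

**High-level description of algorithm.** Algorithm 1 maintains a window $W$, a cap $\tau$, and thresholds $L\le U$. The threshold $L$ never decreases. The threshold $U$ records how far $L$ can rise before the regions outside the window might become too long. Earlier windows are kept on a stack of *frames*, each consisting of a window, its upper threshold, and a weight.

When the algorithm *raises* $L$ to $L'$, it *counts* the $n_W(L,L']$ new keys in the current window. The *growth* of a round is the amount by which $\ell(W,L)$ has increased so far in that round, which is four times the number of keys counted in it. Keys counted inside a recursive call do not enter the caller's count. We fix $G=2^{15}$.

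---

**Algorithm 1** $\mathrm{Advance}(W,L,\tau,M)$

**Input:** A block $W$ at level $L$ that has a frontier visit, and integers $\tau\ge\ell(W,L)$ and $M\ge1$. The agent starts and ends at the beginning of this block.

1. If $M=1$, return the smallest key of a frontier visit of $W$.
2. Record $(W^\circ,L^\circ,\tau^\circ)\leftarrow(W,L,\tau)$. Set $U\leftarrow\infty$ and create an empty stack.
3. Repeat the following round. Jump to Step 4 as soon as at least $M$ keys have been counted in total.
   - **(a)** Compact the stack as described below. Set $b\leftarrow\lceil\tau/G\rceil$, $m\leftarrow\lceil\tau/G^4\rceil$, and $w\leftarrow72\tau$.
   - **(b)** If $\tau\le4G$, raise $L$ to the smallest key of a frontier visit of $W$ and go to (f).
   - **(c)** If $\ell(W,U)\le16w$, raise $L$ to $U$ and go to (f).
   - **(d)** Apply Split with $q=2w$ and raise $L$ to $L'$. If the growth is at least $b$, go to (f). Otherwise, cut each side into *cells* of length $b$, where the last cell of a side may be shorter. Call a cell $C$ *heavy at $\rho$* if $\ell(C,\rho)>18b$. Set $p\leftarrow U$.
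   - **(e)** While the growth is less than $b$ and at least two cells are heavy at $p$:
     - Choose one of these cells $C$ uniformly at random, and set $\theta\leftarrow\mathrm{Advance}(C,L,2b,m)$.
     - If some cell is heavy at $\theta$, set $p\leftarrow\theta$. Otherwise, raise $L$ to $\theta$.
   - **(f)** If the growth is at least $b$, *zoom out*. Pop frames until their weights sum to at least $16w$ or the stack is empty. Set $\tau$ to $16w$ plus this sum. If any frame was popped, take $W$ and $U$ from the last one.
   - **(g)** Otherwise, *zoom in*. Push the frame $(W,U,w)$ and set $(W,U,\tau)\leftarrow(C,p,2b)$, where $C$ is the unique cell that is heavy at $p$.
4. If $n_{W^\circ}(L^\circ,L]\le 2M+\tau^\circ$, return $L$. Otherwise, draw $\rho$ uniformly from these $n_{W^\circ}(L^\circ,L]$ keys until $M\le n_{W^\circ}(L^\circ,\rho]\le2M+\tau^\circ$, and return $\rho$.

---

To describe compaction, denote the frames from bottom to top by $(W_1,U_1,w_1),\dots,(W_k,U_k,w_k)$, and let $(W_{k+1},U_{k+1})=(W,U)$. The $i$th *layer* is $\Lambda_i=W_i\setminus W_{i+1}$. For $0\le i\le k$, define

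$$S_i=\tau+\sum_{j>i}w_j.$$

Frames $i$ and $i+1$ are *mergeable* if $w_i+w_{i+1}\le S_{i+1}$. To merge them, we add $w_{i+1}$ to $w_i$ and delete frame $i+1$. If $k>4\lceil\log_2(S_0/\tau)\rceil+2$, Step 3(a) sweeps the stack once from top to bottom and merges every mergeable pair it meets. Otherwise, it leaves the stack unchanged.

**Algorithm analysis.** Our main theorem bounds the algorithm's overshoot, time, and memory.

**Theorem 4.2.** *The call $\mathrm{Advance}(W,L,\tau,M)$ satisfies the following:*

1. *It returns a key $\rho$ with $M\le n_W(L,\rho]\le2M+\tau$.*
2. *Its expected time is $O(\tau+M)$.*
3. *It always uses $O(\log(\tau+M))$ words.*

*In particular, the call on the root with $L=-\infty$, $\tau=1$, and $M=n$ finds an $n$-balanced threshold in $O(n)$ expected time with $O(\log n)$ words.*

*Proof.* The case $M=1$ is immediate. For $M\ge2$, we use induction on the *size* of the call,

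$$\sigma=2\tau^\circ+16G^3M.$$

Lemmas 4.3 and 4.4 apply to any initial part of an execution in which the completed recursive calls satisfy Part 1. Lemma 4.4 shows that the next recursive call has either $m=1$ or a smaller size, so the theorem holds for that call too. Lemma 4.6 then proves Parts 1 and 2, and Lemma A.2 in Appendix A proves Part 3. ∎

The analysis rests on the following invariants. Invariant (b) is the reason for using Split. It says that a layer is short while it is set aside, but long at the threshold that applies when it is restored.

**Lemma 4.3.** *At the start of each round:*

- *(a) $W^\circ=W_1\supseteq\dots\supseteq W_{k+1}$ and $\infty=U_1\ge\dots\ge U_{k+1}\ge L$.*
- *(b) $\ell(\Lambda_i,U_{i+1})\le w_i$ and $\ell(\Lambda_i,U_i)\ge2w_i$ for every frame $i$.*
- *(c) $w_i\le36G\,S_i$ for every frame $i$.*
- *(d) $\ell(W,L)\le\tau$ and $\ell(W,U)\ge\ell(W,L)+\tau/2$.*

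*Moreover, every step is well defined, and $L\le U$ and $\ell(W,L)\le16w$ hold throughout Steps 3(b) to 3(e).*

*Proof.* The invariants hold initially because $\ell(W^\circ,\infty)=\infty$. We follow one round.

*Compaction.* A merge preserves (a) and (d). It preserves (b) because lengths are additive and monotone in the threshold. The merged frame satisfies (c) by the definition of mergeability, and the value of $S_i$ for every other surviving frame is unchanged.

*Steps 3(b) to 3(d).* By (d), the smallest frontier key of $W$ is at most $U$. Step 3(b) therefore keeps $L\le U$ and has growth $4\ge b$. In all later steps $\tau>4G$, so $b\le2\tau/G$. Step 3(c) has growth at least $\tau/2\ge b$, again by (d). After either step, $\ell(W,L)\le16w$. In Step 3(d), the hypotheses of Lemma 4.1 hold, and that lemma gives $L\le U$ and $\ell(W,L)\le16w$.

*Step 3(e).* When the cells are formed, the window has length less than $\tau+b\le(G+1)b$. There are thus at most $G+3\le2G$ cells. At any threshold, the cells that are not heavy have total length at most

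$$2G\cdot18b\le w.\tag{1}$$

In particular, some cell is heavy at $U$, and the updates to $p$ ensure that some cell is always heavy at $p$.

While the growth is less than $b$, each cell has length less than $2b$ at level $L$. A cell that is heavy at $p$ therefore has a frontier visit, and the recursive call has a valid input. Since $m\le b$, its output satisfies

$$n_C(L,\theta]\ge m\quad\text{and}\quad\ell(C,\theta)\le2b+4(2m+2b)\le18b.\tag{2}$$

Hence $L<\theta<p$. If $L$ is raised to $\theta$, then $\ell(W,L)\le w$ by (1). Each iteration either increases the growth or reduces the number of cells that are heavy at $p$, so the loop ends. If it ends with growth less than $b$, exactly one cell is heavy at $p$.

*Zooming in.* Invariant (a) holds because $L\le p\le U$. The new layer consists of the cells other than $C$, so its length at $p$ is at most $w$ by (1). It contains one whole side of the cut made by Split, so its length at the old $U$ is at least $2w$. This proves (b).

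The new frame satisfies (c) because $w=72\tau\le36G\cdot2b$. For the older frames, $S_i$ increases. Finally, (d) follows from $\ell(C,L)\le2b$ and $\ell(C,p)>18b$.

*Zooming out.* Let $P$ be the total popped weight, so that the new cap is $16w+P$. For the surviving frames, $S_i$ increases, and (a), (b), and (c) persist. By (b), the restored layers have total length at most $P$ at level $L$ and at least $2P$ at the new $U$. The new window therefore satisfies

$$\ell(W,L)\le16w+P\quad\text{and}\quad\ell(W,U)\ge\ell(W,L)+P.$$

If $P\ge16w$, this proves (d). Otherwise, the stack is empty, so $W=W^\circ$ and $U=\infty$, and (d) holds in this case as well. ∎

**Total size of the caps.** A cap grows only after proportional progress, so the sum of the caps is linear. Let $\tau_t$ be the cap in round $t$, and let $g_t$ be the number of keys counted in that round.

**Lemma 4.4.** *The caps of all rounds that are started satisfy $\sum_t\tau_t\le\sigma$. A recursive call in round $t$ with $m\ge2$ has size at most $40\tau_t/G<\sigma$.*

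*Proof.* If round $t$ zooms in, then $\tau_{t+1}=2b\le4\tau_t/G\le\tau_t/2$.

Suppose it zooms out. The frames popped before the last one weigh less than $16w=1152\tau_t$ in total. By Lemma 4.3(c), the last one weighs at most $36G\cdot1153\tau_t$. Hence

$$\tau_{t+1}\le(2304+41508\,G)\,\tau_t\le2G^2\tau_t.$$

The growth $4g_t$ is at least $b\ge\tau_t/G$, so $\tau_{t+1}\le8G^3g_t$.

In both cases, $\tau_{t+1}\le\tau_t/2+8G^3g_t$. Fewer than $M$ keys are counted before any round starts. Summing therefore gives

$$\sum_t\tau_t\le\tau^\circ+\frac12\sum_t\tau_t+8G^3M,$$

which is the first claim. If $m\ge2$, then $m\le2\tau_t/G^4$, and the recursive call has size $4b+16G^3m\le40\tau_t/G$. ∎

**Number of recursive calls.** Each recursive call is asked for $m$ keys. The next lemma shows that, apart from a constant number of calls per round, a call yields at least $5m/4$ keys on average. This surplus prevents the overhead from accumulating across levels of the recursion.

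**Lemma 4.5.** *Condition on the state at the start of a round. Let $R$ be the number of recursive calls it makes, and let $g'$ be the number of keys it counts before the last of them begins, with $g'=0$ if $R=0$. Then*

$$\mathbb E[R]\le\frac45\cdot\frac{\mathbb E[g']}{m}+80.$$

*Proof.* Let $\kappa$ be the number of cells that are heavy at $p$. We use the potential $\Phi=8H_\kappa$, where $H_\kappa$ is the $\kappa$th harmonic number. This potential never increases. We give an iteration of Step 3(e) the reward $y=\min\{2,j/m\}$, where $j$ is the number of keys it counts.

Condition on the state at the start of an iteration, so that $\kappa\ge2$. Fix, for each heavy cell, the random choices that a recursive call on it would make. This determines $\kappa$ distinct outputs $\theta_1<\dots<\theta_\kappa$, and we number the heavy cells accordingly. The algorithm receives $\theta_r$ for a uniformly random index $r$.

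Heaviness is monotone in the threshold. There is thus a number $d$ such that the algorithm raises $L$ if $r\le\kappa-d$ and lowers $p$ otherwise. We apply (2) in each case.

- If $r\le\kappa-d$, then each of cells $1,\dots,r$ has at least $m$ keys in $(L,\theta_r]$. Hence $y\ge\min\{2,r\}$.
- If $r>\kappa-d$, then only cells $1,\dots,r-1$ can be heavy at $\theta_r$. Hence $\Phi$ drops by at least $8(H_\kappa-H_{r-1})\ge8(\kappa-r+1)/\kappa$.

Let $x=d/\kappa$. The expected reward plus the expected drop in potential is at least

$$\frac{2(\kappa-d)-1}{\kappa}+\frac{4d^2}{\kappa^2}\ \ge\ \frac32-2x+4x^2\ =\ \frac54+\Big(2x-\frac12\Big)^2\ \ge\ \frac54.$$

The number of iterations is bounded, and whether an iteration takes place depends only on the past. We may therefore sum this inequality over the iterations. The rewards total at most $g'/m+2$, and the drops total at most $8H_{2G}<98$. Thus $\frac54\mathbb E[R]\le\mathbb E[g']/m+100$. ∎

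**Running time.** We now combine the last two lemmas.

**Lemma 4.6.** *There are constants $h$ and $f$ such that the call has expected time at most $h\tau^\circ+fM$, and at most $h\tau^\circ$ if $M=1$. Its output satisfies Part 1 of Theorem 4.2.*

*Proof.* We first analyze Step 4. The counted keys are distinct, so $n_{W^\circ}(L^\circ,L]\ge M$. Any output of Step 4 therefore satisfies Part 1.

By Lemma 4.3, the final window has length at most $1152$ times the final cap. The layers have total length at most the total weight pushed in earlier rounds. Hence

$$\ell(W^\circ,L)\le1152\sum_t\tau_t\le1152\,\sigma.$$

Each draw in Step 4 takes $O(\sum_t\tau_t)$ time and succeeds with probability at least $(M+\tau^\circ)/(288\sigma)$, which is bounded below by a positive constant. So Step 4 takes $O(\sum_t\tau_t)$ expected time, and we charge $O(\tau_t)$ of it to round $t$.

By Lemma A.1, compaction takes amortized constant time per round. All remaining work outside the recursive calls consists of Split, capped runs with caps $O(\tau)$, and walks along windows of length $O(\tau)$. There is thus a constant $c$ such that a round with cap $\tau$ and $R$ recursive calls is charged at most $c\tau(R+1)$, excluding the time inside those calls. We also take $c$ large enough that Step 1 costs at most $c\tau^\circ$. Set

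$$h=cG\quad\text{and}\quad f=40G^3h.$$

Consider a round that reaches Step 3(e). By induction, and conditionally on the past, the expected cost of each iteration is at most

$$\gamma=c\tau+2hb+fm\cdot\mathbf 1_{\{m\ge2\}}\le\frac{5h\tau}{G}+fm\cdot\mathbf 1_{\{m\ge2\}}.$$

We bound $\gamma$ in two ways. First, $fm\ge40h\tau/G$, so $\gamma\le\frac98fm$. Second, $fm\le80h\tau/G$ whenever $m\ge2$, so $\gamma\le85h\tau/G$. Applying one bound to each term of Lemma 4.5, the expected charge to the round is at most

$$c\tau+\gamma\,\mathbb E[R]\le\frac9{10}f\,\mathbb E[g']+\frac{6801\,h\tau}{G}\le\frac9{10}f\,\mathbb E[g']+\frac{h\tau}4.$$

The final bound also holds for rounds that do not reach Step 3(e).

A recursive call begins only while fewer than $M$ keys have been counted, so the values of $g'$ sum to less than $M$ over all rounds. By Lemma 4.4, the total expected time is at most

$$\frac9{10}fM+\frac h4\left(2\tau^\circ+16G^3M\right)=fM+\frac{h\tau^\circ}2.\qquad∎$$

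## 5 Comparison to prior research

**Selection with limited memory.** The following table lists the guarantees for exact selection.

| Algorithm | Moves | Words |
|---|---|---|
| Karp et al. [1986], deterministic | $n\cdot\exp(O(\sqrt{\log n}))$ | $O(\log^{2.5}n)$ |
| Karp et al. [1986], randomized | $n\cdot\exp(O(\sqrt{\log n}))$ | $O(\sqrt{\log n})$ |
| Borst et al. [2025], randomized | $O(n\log^3n)$ | $O(\log n)$ |
| Theorems 3.1 and 4.2, randomized | $O(n\log n/\log s)$ | $O(s)$, for $\log n\le s\le n$ |

The last row is optimal, by the following result.

**Theorem 5.1 (Borst et al. [2025]).** *Every algorithm for exact selection that uses $s$ words has worst-case expected travel cost $\Omega(n\log_s n)$.*

With $O(\log n)$ words, the complexity of exact selection is therefore $\Theta(n\log n/\log\log n)$. Our results also show that this lower bound does not carry over to branch-and-bound, the application that motivated the problem. The entire superlinear cost comes from identifying the exact rank.

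**Bisecting numerical thresholds.** Helmert et al. [2019] solve the search problem with $O(N\log(C^*/\delta_{\min}))$ expansions. Here $C^*$ is the optimal cost and $\delta_{\min}$ is the smallest gap between relevant keys. An order-preserving change of the keys can make this bound arbitrarily large, just as a small region of good parameters defeats data-independent discretization in algorithm configuration [Balcan et al., 2020]. Our algorithm only compares keys, so such a change does not affect it.

**Deterministic search.** Borst et al. [2025] ask whether a superlinear lower bound holds when memory is unrestricted. For randomized algorithms, the case $s=n$ of our tradeoff rules this out. For deterministic algorithms, the answer is yes, as we prove in Appendix B.

**Theorem 5.2.** *For $n\ge2$, every deterministic algorithm that finds an $n$-balanced threshold makes at least $\frac n{10}\log_5n$ moves on some heap, regardless of its memory. In particular, this holds for exact selection.*

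**Techniques.** Our geometrically growing cap is in the spirit of Balcan et al. [2020], but we do not rely on their theorems. Testing a threshold by a truncated depth-first search already appears in all three papers compared above. Borst et al. [2025] recurse in a random subtree and use the resulting keys to explore other subtrees cheaply, and Step 3(e) builds on this idea. The harmonic bound on unsuccessful calls follows the randomized optimization technique of Chan [1999]. A stack of upper thresholds is used in recursive best-first search [Korf, 1993], and our compaction rule resembles the exponential histograms of Datar et al. [2002].

To these ideas we add a cap that follows the window in both directions, the two-sided invariant of Lemma 4.3(b), and the constant-factor surplus of Lemma 4.5.

## 6 Conclusion

We gave an algorithm that configures the pruning threshold of depth-first search in linear expected time and logarithmic space. It yields a branch-and-bound strategy whose expected time is optimal up to a constant factor, and it determines the tradeoff between travel and memory for exact selection from logarithmic memory upward. We chose our constants to keep the proofs short, and they are far too large for practical use. It remains open whether linear time is possible with $o(\log n)$ words, and whether our deterministic lower bound is tight.

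## References

M.-F. Balcan, T. Sandholm, and E. Vitercik. Learning to optimize computational resources: Frugal training with generalization guarantees. *AAAI*, 2020. arXiv:1905.10819.

S. Borst, D. Dadush, S. Huiberts, and D. Kashaev. A nearly optimal randomized algorithm for explorable heap selection. *Mathematical Programming*, 2025. Preliminary version in *IPCO*, 2023. arXiv:2210.05982.

T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 1999.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 1975.

M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau, and N. R. Sturtevant. Iterative budgeted exponential search. *IJCAI*, 2019. arXiv:1907.13062.

R. M. Karp, M. Saks, and A. Wigderson. On a search problem related to branch-and-bound procedures. *FOCS*, pages 19–28, 1986.

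R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 1985.

R. E. Korf. Linear-space best-first search. *Artificial Intelligence*, 1993.

J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.

## A Additional proofs and lemmas about Algorithm 1

*Proof of Lemma 4.1.* Walk along $W$ at level $L$, using capped runs to add up the lengths of its visits at level $U$. Stop at the first visit $z$ at which the sum reaches $q$. Then measure the part of $W$ after $z$ at level $U$, with cap $q$. This takes $O(q)$ time. If that part has length at least $q$, cut after $z$ and set $L'=L$.

Otherwise, let $\alpha<q$ and $\beta<q$ be the lengths at level $U$ of the parts before and after $z$. Since $\ell(W,U)>8q$, the visit $z$ is a frontier visit. Starting at its node, we descend through nodes $v$ while maintaining three conditions at level $U$:

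1. Both $\alpha$ and $\beta$ are less than $q$.
2. The parts of $W$ before and after $\mathrm{tour}_U(v)$ have lengths at least $\alpha$ and $\beta$, respectively.
3. These two parts have total length at most $4(\alpha+\beta)\le8q-8$.

The third condition implies that $\mathrm{tour}_U(v)$ has more than one visit, so $\mathrm{key}(v)\le U$. Let $y_0$ and $y_1$ be the lengths of the $U$-tours of the left and right children of $v$.

If $\alpha+y_0<q$, add $y_0$ to $\alpha$ and move to the right child. If instead $\beta+y_1<q$, add $y_1$ to $\beta$ and move to the left child. A step that adds $y$ increases the total length of the two outer parts by $y+3\le4y$, so the conditions persist. Each step increases $\alpha+\beta$, so eventually neither inequality holds.

At that point, set $L'=\mathrm{key}(v)$ and cut after the second visit to $v$. The two sides have lengths at least $\alpha+y_0\ge q$ and $\beta+y_1\ge q$ at level $U$. The $L'$-tour of $v$ has five visits, so $\ell(W,L')\le8q-8+5\le8q$.

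To test the inequalities, we make capped runs on both children with caps $1,2,4,\dots$. We stop when one inequality is verified or the cap reaches at least $q$. A step that adds $y$ then costs $O(y)$, and these costs sum to $O(q)$. The last test costs $O(q)$, as does the walk back to the start of $W$ at level $L'$. ∎

**Lemma A.1.** *After Step 3(a), the stack has at most $4\lceil\log_2(S_0/\tau)\rceil+2$ frames. Compaction takes amortized constant time per round.*

*Proof.* During a sweep from top to bottom, a pair that is not mergeable stays that way when its lower frame is merged further down, because the lower weight only increases. No mergeable pair therefore remains after the sweep. Hence

$$S_{i-1}=S_{i+1}+w_i+w_{i+1}>2S_{i+1}\qquad(1\le i<k).$$

Since $S_k=\tau$, it follows that $k\le2\log_2(S_0/\tau)+1$. Merging does not change $S_0$ or $\tau$, so a sweep deletes at least half of the frames. Its time is proportional to the number of frames it deletes, and each round creates at most one frame. ∎

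**Lemma A.2.** *A call of size $\sigma$, together with its recursive calls, uses $O(\log\sigma)$ words.*

*Proof.* The current cap is at most $\sigma$, and the total weight ever pushed is at most $72\sigma$, so $S_0\le73\sigma$ at all times. In particular, all integers have $O(\log\sigma)$ bits.

Number the active calls that have passed Step 1 from outermost to innermost. Let $S^{(j)}$ and $\tau^{(j)}$ be the current values of $S_0$ and $\tau$ in the $j$th call. The innermost one uses $O(\log\sigma)$ words by Lemma A.1. Each of the others is suspended in Step 3(e). It stores a constant number of cells, so by Lemma A.1 it uses $O(1+\log_2(S^{(j)}/\tau^{(j)}))$ words.

By Lemma 4.4,

$$S^{(j+1)}\le73\cdot\frac{40\,\tau^{(j)}}{G}\le\frac{\tau^{(j)}}2.$$

Therefore $1+\log_2(S^{(j)}/\tau^{(j)})\le\log_2(S^{(j)}/S^{(j+1)})$. These terms telescope to at most $\log_2(73\sigma)$. A call in Step 1 adds $O(1)$ words. ∎

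## B Lower bound for deterministic algorithms

We prove Theorem 5.2 with an adversary that assigns each key when its node is first visited. Every visited node is *live* or *dead*. All live keys are smaller than all dead keys, and the live keys increase in order of first visit. The adversary has three operations:

1. It can make a new node live, provided the node is the root or has a live parent. The new key lies above all live keys and below all dead keys.
2. It can make a new node dead. The new key lies above all keys assigned so far.
3. It can *kill* all live nodes that were first visited after some moment, making them dead without changing their keys.

These operations preserve the heap order, the two ordering properties, and the property that the parent of a live node is live. A *tip* is an unvisited node with a live parent. We also regard the root as a tip before the execution begins. Let $\phi_j=1+j/5$.

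**Lemma B.1.** *For every $j\ge0$ and every tip $r$, there is a strategy $\mathcal A_j(r)$ for the subtree of $r$ with the following properties for as long as it is followed:*

1. *The subtree contains a tip.*
2. *Each of its kills affects only nodes first visited since the agent last entered the subtree.*
3. *After $t$ moves along edges of the subtree, the subtree contains at most $5^j+t/\phi_j$ live nodes.*

*Proof.* The strategy $\mathcal A_0(r)$ makes the nodes on the leftmost path from $r$ live and all other nodes dead. It never kills, and all three properties hold.

For $j\ge1$, let $D=5^{j-1}$ and $T=(j+5)D=\phi_j5^j$. Let $u$ and $v$ be the leftmost and rightmost descendants of $r$ at distance $D$. When they are visited, $r$ and the interior nodes of the paths to $u$ and $v$ are made live. The subtrees of $u$ and $v$ are governed by $\mathcal A_{j-1}(u)$ and $\mathcal A_{j-1}(v)$. All other nodes are made dead.

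An *excursion* begins when the agent moves from $r$ to a child, and it ends when the agent returns to $r$. As soon as an excursion reaches $T$ moves, the strategy *restarts*. It kills all live nodes first visited during that excursion and abandons both inner strategies. The side of $r$ that the excursion did not enter contains a tip $r'$, either on its path or by Property 1 for the inner strategy. From then on, the strategy follows $\mathcal A_j(r')$ and makes every other new node in the subtree of $r$ dead.

Properties 1 and 2 follow from this construction by induction on $j$ and on the number of restarts.

For Property 3, first consider a time before the first restart. Every excursion so far has at most $T$ moves, and an excursion needs $D$ moves to reach $u$ or $v$. The fraction of the $t$ moves that lie inside the subtrees of $u$ and $v$ is thus at most $1-D/T=\phi_{j-1}/\phi_j$. By induction, the number of live nodes is at most

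$$2D+2\cdot5^{j-1}+\frac t{\phi_j}\le5^j+\frac t{\phi_j}.$$

Now suppose the first restart occurs after $t$ moves. By Property 2, any inner kills during the last excursion affected only nodes first visited during that excursion. After the restart, the live nodes are therefore exactly those that were live when the excursion began. Their number is at most

$$5^j+\frac{t-T}{\phi_j}=\frac t{\phi_j}.$$

The additive term has disappeared, and every later live node belongs to $\mathcal A_j(r')$. Property 3 follows by induction on the number of restarts. ∎

*Proof of Theorem 5.2.* Run $\mathcal A_j$ at the root with $j=\lfloor\log_5(n/2)\rfloor$. Any finite part of the execution can be extended to a fixed heap on which the deterministic algorithm behaves identically. We may therefore assume that the algorithm halts, say after $t$ moves and with output $\rho$.

Suppose there are fewer than $n$ live nodes at that time, and let $y$ be the largest live key. If $\rho\le y$, give all unvisited nodes keys larger than every assigned key. Then $\rho$ has rank less than $n$. If $\rho>y$, take a tip and place $3n+1$ new increasing keys from $(y,\rho)$ on a path starting there. Give the remaining unvisited nodes large keys. Then $\rho$ has rank greater than $3n$. In both cases, the output is not $n$-balanced.

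Hence there are at least $n$ live nodes. By Lemma B.1,

$$t\ge\phi_j\,(n-5^j)\ge\frac{j+5}5\cdot\frac n2\ge\frac n{10}\log_5n.\qquad∎$$
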